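# Bounds for Validation without Test Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the labels of a test set are worth a factor of 3 in the error bound. For every learning algorithm with a finite set of decisions, we bound the error of the returned classifier using only its own training sample and unlabeled examples. The bound holds with probability $1-\delta$ for every distribution. It is at most $(3+\gamma)\varepsilon$ whenever the error of the algorithm has $L^q$ norm at most $\varepsilon$, where $q=O(\ln(1/\delta))$, and both samples have length at least of order $\ln(1/\delta)/\varepsilon$. No stability or capacity assumption is made. The factor 3 is optimal: going below it can require as many test labels, up to a constant, as ordinary Validation. The number of unlabeled examples is also of optimal order.

**Keywords:** computational learning theory, model assessment, hold-out estimate, unlabeled data, generalization bounds

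## 1. Introduction

We study how to bound the generalization error of a classifier when all labeled examples have been spent on training it.

Jaworski [14] found the exact bounds for Validation with the 0-1 loss. They show that about $\ln(1/\delta)/\varepsilon$ labeled test examples are needed to certify error $\varepsilon$ with reliability $1-\delta$, even if the classifier makes no mistakes. He concluded that the test sample cannot be shortened without assumptions on the classifier, and suggested looking for multiplicative bounds.

We show that a multiplicative bound needs the test examples but not their labels. Let $f_{\mathbf z}$ be the classifier that an arbitrary algorithm returns for a sample $\mathbf z$ of length $n$. From $\mathbf z$ and $M$ unlabeled examples we compute a number $U$ such that, for every distribution,

$$\mathrm P\left(\mathcal E(f_{\mathbf z})\le U\le(3+\gamma)\max\Big(\|\mathcal E(f_{\mathbf z})\|_q,\ \frac{q}{\min(n,M)}\Big)\right)\ge1-\delta .$$

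Here $\mathcal E$ is the generalization error, $\gamma>0$ is any fixed number, and $q=O(\ln(1/\delta)+\ln\ln n)$.

For example, suppose that some unverifiable assumptions on the distribution give $\mathrm P(\mathcal E(f_{\mathbf z})>\varepsilon+t/n)\le e^{-t}$ for all $t>0$. Then the norm above is at most $\varepsilon+q/n$. So $U$ recovers the guarantee up to the factor 3 when the assumptions are true, and remains valid when they are false.

We also prove that 3 cannot be replaced by a smaller constant and that the unlabeled examples are necessary. The results concern the information contained in the data: our procedure is finite, but it is not computationally efficient.

Section 2 contains the definitions. In Section 3 we describe the procedure and prove its reliability. In Section 4 we complete its construction and obtain the bounds. Section 5 deals with optimality, and Section 6 with earlier work.

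## 2. The basic definitions

Let $X$ be a measurable space of examples, $Y$ a finite set of decisions, and $\rho$ an unknown probability measure on $Z=X\times Y$. An *algorithm* $A$ assigns a classifier $f_{\mathbf z}:X\to Y$ to each $\mathbf z\in Z^n$, with $f_{\mathbf z}(x)$ measurable in $(\mathbf z,x)$. The *generalization error* of a classifier is

$$\mathcal E(f)=\rho\{(x,y):f(x)\ne y\}.$$

The sample $\mathbf z$ is drawn from $\rho^n$, and

$$\|\mathcal E(f_{\mathbf z})\|_q=\big(E\,\mathcal E(f_{\mathbf z})^q\big)^{1/q},$$

with the essential supremum for $q=\infty$.

An *evaluator* for $A$ is a randomized procedure that receives $\mathbf z$, together with $r$ further labeled examples and $M$ unlabeled ones, all drawn independently. It may run $A$ on any input. It either accepts or rejects.

**Definition 2.1.** An evaluator has *type* $(\varepsilon,u,\delta,q)$ if for every $\rho$

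$$\mathrm P\big(\text{it accepts and }\mathcal E(f_{\mathbf z})>u\big)\le\delta, \tag{1}$$

$$\|\mathcal E(f_{\mathbf z})\|_q\le\varepsilon\ \Longrightarrow\ \mathrm P(\text{it accepts})\ge1-\delta. \tag{2}$$

We use von Neumann's minimax theorem and the following form of the Chernoff–Hoeffding bounds [12]. Let $\xi$ be hypergeometric or a sum of independent 0-1 variables, and let $\mu,x>0$. Then

$$\mathrm P(\xi\ge\mu+x)\le e^{-x^2/(2\mu+x)}\ \text{ if }E\xi\le\mu,\qquad \mathrm P(\xi\le\mu-x)\le e^{-x^2/(2\mu)}\ \text{ if }E\xi\ge\mu. \tag{3}$$

## 3. The evaluator and its reliability

In Sections 3 and 4 we have $r=0$. The evaluator guesses the missing labels and validates $f_{\mathbf z}$ against the guesses. The guesses themselves are checked on a block of training examples. They depend on the labels of that block, so an additional test confirms that exchanging a part of the block would not alter them.

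**Parameters.** Fix $0<\eta\le\frac1{20}$, $0<\varepsilon<\frac13$ and an integer $m$ with $s=\varepsilon m\ge1$. Put $\varepsilon_i=(1+i\eta)\varepsilon$, $J=\lceil64/\eta^2\rceil$ and

$$(\lambda,\theta)=\begin{cases}\big(4\varepsilon,\ (6|Y|)^{-2}\big)&\text{if }8J\varepsilon\le1,\\ \big(1,\ (6|Y|)^{-J}\big)&\text{otherwise.}\end{cases}$$

In both cases $\varepsilon\le\lambda\le8J\varepsilon$. Let

$$a=\lceil12\lambda m\rceil,\qquad K=\frac8\theta+12J\ln\frac2\theta,\qquad q=\max\Big(3a,\ \Big\lceil\frac{2(K+2)s}{\eta}\Big\rceil\Big).$$

We assume that

$$n\ge2m,\qquad M\ge\max\Big(\frac{4m}\theta,\ \frac{4m}\eta,\ \frac q{\eta\varepsilon}\Big). \tag{4}$$

**The pool.** We regard the unlabeled examples as draws from $\rho$ whose labels are hidden. The evaluator arranges them, together with the last $2m$ training examples, in a uniformly random order on the positions $P=\{1,\dots,N\}$, where $N=2m+M$.

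Elements of $Y^P$ are called *labelings*, and $d(g,g')$ is the fraction of positions at which two labelings differ. Let $g$ be the true labeling. Let $T=(S,B)$ be the sequence of positions of the $2m$ training examples, split into two halves. The remaining positions form the set $W$. The evaluator knows $g$ only on $T$.

For a sequence $T'$ of $2m$ distinct positions and a labeling $g'$, run $A$ on the first $n-2m$ training examples followed by the examples at $T'$ labeled by $g'$. Let $F(T',g')$ be the labeling equal to $g'$ on $T'$ and to the predictions of the resulting classifier elsewhere. It depends on $g'$ only through $g'|_{T'}$.

The evaluator can compute the whole table $F$. There are finitely many possible tables, so every function of $F$ is measurable. Since the examples are independent and identically distributed, *$T$ is uniformly distributed and independent of $(F,g)$.*

**Definition 3.1.** A *strategy* consists of a linear order $\prec$ on $Y^P$ and a function $H$ that assigns a labeling $H(S,c)$ to each sequence $S$ and labeling $c$.

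The evaluator draws a strategy from a distribution that depends only on $F$. We choose this distribution in Section 4. The evaluator then finds the first labeling $c$ that equals $g$ on $S$ and differs from $g$ at no more than $3a$ positions of $B$. It puts $h=H(S,c)$ and accepts if the following three conditions hold.

- **(T1)** $c$ differs from $g$ at no more than $a$ positions of $B$.
- **(T2)** $h$ differs from $g$ at no more than $\varepsilon_7m$ positions of $B$.
- **(T3)** $h$ differs from the predictions of $f_{\mathbf z}$ at no more than $(2+9\eta)\varepsilon M$ positions of $W$.

A position at which a labeling differs from $g$ will be called its *error*.

**Lemma 3.1.** The probability that (T1) and (T2) hold and $h$ has more than $\varepsilon_{10}M$ errors in $W$ is at most $2e^{-s/J}$.

**Proof:**
Condition on $F$, $g$, the strategy and $S$. Then $B$, viewed as a set, is a uniform $m$-subset of $P\setminus S$.

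For any such subset $B'$, let $\Phi(B')$ be the first labeling with no errors in $S$ and at most $2a$ errors in $B'$. If $B$ satisfies (T1) with the labeling $c$, then

$$\Phi(B')=c\quad\text{whenever }|B\setminus B'|\le a. \tag{5}$$

Indeed, $c$ has at most $2a$ errors in $B'$. Every earlier labeling without errors in $S$ has more than $3a$ errors in $B$, hence more than $2a$ in $B'$.

Let $k=\lfloor\eta s\rfloor\le a$. Let $\mathcal B_{c,j}$ consist of those $B$ in the event of the lemma that select $c$ and contain exactly $j$ errors of $h=H(S,c)$. All its members leave the same number $w>\varepsilon_{10}M$ of errors of $h$ in $W$, and $j\le\varepsilon_7m$.

Let $\mathcal B'_{c,j}$ consist of all sets obtained from a member of $\mathcal B_{c,j}$ by exchanging $k$ of its positions where $h$ is correct for $k$ errors of $h$ in $W$. By (5), such a set determines $c$, and then also $j$. So the families $\mathcal B'_{c,j}$ are pairwise disjoint. Counting the exchanges from both ends gives

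$$|\mathcal B_{c,j}|\binom{m-j}k\binom wk\le|\mathcal B'_{c,j}|\binom{j+k}k\binom{M-w+k}k .$$

We have $j+k\le\varepsilon_8m$ and $w-k\ge\varepsilon_9M$. Hence for nonempty families

$$\frac{|\mathcal B_{c,j}|}{|\mathcal B'_{c,j}|}\le\Big(\frac{\varepsilon_8}{1-\varepsilon_8}\cdot\frac{1-\varepsilon_9}{\varepsilon_9}\Big)^k\le\Big(\frac{\varepsilon_8}{\varepsilon_9}\Big)^k\le e^{-\eta k/2}\le2e^{-s/J}.$$

Summation over $c$ and $j$ ends the proof. □

**Theorem 3.1.** For every $\rho$, the probability that the evaluator accepts and $\mathcal E(f_{\mathbf z})>(3+20\eta)\varepsilon$ is at most $3e^{-s/J}$.

**Proof:**
Outside the event of Lemma 3.1, acceptance implies that $f_{\mathbf z}$ makes at most

$$\varepsilon_{10}M+(2+9\eta)\varepsilon M=(3+19\eta)\varepsilon M$$

errors in $W$. Given $\mathbf z$, the number of these errors is binomial with parameters $M$ and $\mathcal E(f_{\mathbf z})$. If $\mathcal E(f_{\mathbf z})>(3+20\eta)\varepsilon$, then by (3) it is this small with probability at most $e^{-\eta^2\varepsilon M/8}\le e^{-s/J}$. □

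## 4. Bounds for an arbitrary algorithm

It remains to choose the strategy so that the evaluator accepts whenever the algorithm is good. In the lemmas of this section the table $F$ is fixed and $T$ is uniform. Put

$$\ell(g,T)=d\big(F(T,g),g\big),\qquad\beta(g)=E_T\big(\ell(g,T)/\varepsilon_2\big)^q .$$

We first suppose that $g$ is drawn, independently of $T$, from a known distribution $Q$ with full support on $Y^P$. The minimax theorem will remove this supposition. Write $\beta=E_Q\beta(g)$.

Order the labelings by their first appearance in an independent sequence of draws from $Q$. The first element of any fixed nonempty set of labelings then has the law $Q$ conditioned on that set. Let $\kappa$ be the first labeling that equals $g$ on $S$ and satisfies $d(\kappa,g)\le\lambda$. The definition of $\kappa$ does not involve $B$.

**Lemma 4.1.** Let $V$ be a uniform $t$-subset of $P$, independent of $g$. Given $V$ and $g|_V$, draw $g_1,\dots,g_i$ independently from the conditional law of $g$. The probability that there are at most $(6|Y|)^{-i}N$ positions at which they all agree is at most $2\cdot6^{-t}$.

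**Proof:**
For $y\in Y^V$ put $Q_V(y)=Q(g|_V=y)$. The patterns with $Q_V(y)<(6|Y|)^{-t}$ have total probability at most $6^{-t}$. Given $V$, a tuple with any other common pattern $y$ has probability

$$\frac{Q(g_1)\cdots Q(g_i)}{Q_V(y)^{i-1}}\le(6|Y|)^{t(i-1)}Q(g_1)\cdots Q(g_i).$$

For a fixed tuple as in the statement, $V$ lies in its agreement set with probability at most $(6|Y|)^{-it}$. The sum over all such tuples is therefore at most $(6|Y|)^{-t}$. □

**Lemma 4.2.** With probability at least $1-3e^{-s}-2e^{Ks}\beta$, we have $c=\kappa$ and (T1) holds.

**Proof:**
If $\lambda=1$, then $a\ge m$ and the claim always holds. Let $\lambda=4\varepsilon$.

It suffices to show that $\kappa$ has at most $a$ errors in $B$ and that $d(c,g)\le\lambda$, since these give $c\preceq\kappa$ and $\kappa\preceq c$ respectively. The errors of $\kappa$ occupy at most a fraction $2\lambda$ of $P\setminus S$. So the first statement fails with probability at most

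$$\binom m{a+1}(2\lambda)^{a+1}\le\Big(\frac{2e\lambda m}{a+1}\Big)^{a+1}\le2^{-a}\le e^{-s}.$$

Suppose that $d(c,g)>\lambda$, and let $D$ be the set of errors of $c$ in $B$. Every labeling equal to $g$ on $T\setminus D$ has at most $3a$ errors in $B$. Hence $c$ is the first such labeling. We take a union bound over the possible places of $D$ in the sequence $B$.

Fix $j\le3a$ places in $B$, and now let $D$ denote the entries at these places. Let $g'$ be the first labeling equal to $g$ on $T\setminus D$, and put $\Delta=d(g,g')$. We bound the probability that $\Delta>\lambda$ and $g,g'$ differ at every position of $D$.

Given $T$ and $g|_{T\setminus D}$, the labelings $g,g'$ are independent with the same law. In particular $(g',T)$ is distributed as $(g,T)$. By Lemma 4.1, $\mathrm P(1-\Delta\le\theta)\le2\cdot6^{-m}$.

Condition on $g$, the order and $T\setminus D$, and assume $1-\Delta>\theta$. Then $g'$ is determined, and $D$ is a uniform sequence of $j$ of the remaining positions. At most $(\Delta N)^j$ such sequences consist of disagreements of $g$ and $g'$. At least $(\theta N/2)^j$ consist of agreements, because $2m\le\theta N/2$. The probability in question is thus at most

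$$2\cdot6^{-m}+E\Big[(2\Delta/\theta)^j\,;\ \Delta>\lambda,\ g|_T=g'|_T\Big].$$

On the last event $F(T,g)=F(T,g')$, so $\Delta\le\ell(g,T)+\ell(g',T)$. Since $j\le q$ and $\lambda\ge2\varepsilon_2$,

$$(\Delta/\lambda)^j\le(\Delta/\lambda)^q\le\big(\ell(g,T)/\varepsilon_2\big)^q+\big(\ell(g',T)/\varepsilon_2\big)^q .$$

So the expectation is at most $2\beta(2\lambda/\theta)^j$. The sum over all sets of places is at most

$$2\cdot3^{-m}+2\beta(1+2\lambda/\theta)^m\le2e^{-s}+2\beta e^{8s/\theta}\le2e^{-s}+2\beta e^{Ks}. \qquad\square$$

The distance of $\kappa$ from $g$ is too large to give the factor 3. We therefore pass to a centre of the labelings that lead to the same $\kappa$. Call a tuple of labelings *scattered* if no labeling lies within distance $\varepsilon_2$ of all its members.

**Lemma 4.3.** Let $\nu$ be a distribution on labelings, supported within distance $\lambda$ of one labeling. Suppose that $J$ independent draws from $\nu$ are scattered with probability less than $\eta e^{-s}/(8J)$. Then some labeling $h$ satisfies

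$$\nu\{g:d(h,g)>\varepsilon_5\}\le2e^{-s/J}.$$

**Proof:**
Let $p$ be a distribution on $Y$, let $\hat p$ be the empirical distribution of $J$ draws from it, and put $b=1-\max p$. We claim that

$$E(1-\max\hat p)\ge(1-4/\sqrt J)\,b\ge(1-\eta/2)\,b. \tag{6}$$

If $b\ge\frac14$, this follows from $E\|\hat p-p\|_2\le1/\sqrt J$. If $b<\frac14$, let $\xi$ be the fraction of draws different from the most likely decision. Then

$$1-\max\hat p\ge\xi-2(\xi-\tfrac12)_+\ge\xi-2(\xi-b)^2,$$

because $(x-\frac14)_+\le x^2$. The right side has mean at least $b-2b/J$, which proves (6).

Consider the following game. One player chooses a random labeling $h$. The other chooses a distribution $\nu'\le e^{s/J}\nu$. The first player pays $E\,d(h,g)$, where $g\sim\nu'$.

Suppose that the value exceeds $\varepsilon_4$. Then some $\nu'$ has $\min_hE_{\nu'}d(h,g)>\varepsilon_4$. Draw $g_1,\dots,g_J$ independently from $\nu'$, and put

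$$\zeta=\min_h\frac1J\sum_{i=1}^Jd(h,g_i).$$

Both minima are attained by taking the most frequent decision at each position. So (6) gives $E\zeta\ge(1-\eta/2)\varepsilon_4\ge\varepsilon_3$. Since $\zeta\le\lambda\le8J\varepsilon$, we have $\zeta>\varepsilon_2$ with probability at least $\eta/(8J)$, and in that case the tuple is scattered. Under $\nu^J$ this event has probability at least $e^{-s}\eta/(8J)$, contrary to the assumption.

Hence the value is at most $\varepsilon_4$. Take an optimal random $h$. The payoff depends only on the laws of its coordinates, so we may take the coordinates independent. The set of $g$ with $E_h\,d(h,g)>\varepsilon_4$ has $\nu$-measure less than $e^{-s/J}$, for otherwise the second player could condition on it. For every other $g$, (3) gives

$$\mathrm P_h\big(d(h,g)>\varepsilon_5\big)\le e^{-\eta^2\varepsilon N/4}\le e^{-s/J}.$$

So some value of $h$ has the required property. □

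We say that the strategy *fails* unless (T1) and (T2) hold and $d(h,g)\le\varepsilon_5$. Put $C_0=9J^2/\eta$.

**Lemma 4.4.** For every table $F$ there is a distribution on strategies such that, for every fixed labeling $g$,

$$\mathrm P(\text{the strategy fails})\le C_0\big(e^{-s/J}+e^{(K+1)s}\beta(g)\big).$$

**Proof:**
There are finitely many strategies and labelings. Apply the minimax theorem to the difference of the two sides. It then suffices to find, for each $Q$, a random strategy that satisfies the inequality on average over $g\sim Q$. By continuity we may assume that $Q$ has full support.

We use the random order defined above. Put $\sigma=(\prec,S,\kappa)$, and let $\nu_\sigma$ be the conditional law of $g$ given $\sigma$. Let $H(S,\kappa)$ be a labeling $h^*$ that minimizes $\nu_\sigma\{g:d(h^*,g)>\varepsilon_5\}$. The other values of $H$ are arbitrary.

Given $\sigma$, draw $g_1,\dots,g_J$ from $\nu_\sigma$, independently of each other and of $B$. They all equal $\kappa$ on $S$ and lie within distance $\lambda$ of $\kappa$. Given $S$, the block $B$ is independent of $(g,\sigma)$, so each pair $(g_i,T)$ is distributed as $(g,T)$.

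If the $g_i$ agree on $B$, then all the labelings $F(T,g_i)$ coincide. If the tuple is also scattered, then $\ell(g_i,T)>\varepsilon_2$ for some $i$. Therefore

$$\mathrm P(\text{the tuple is scattered and agrees on }B)\le J\beta. \tag{7}$$

We now bound from below the conditional probability of agreement on $B$, given $\sigma$ and the tuple.

- If $\lambda=4\varepsilon$, there are at most $J\lambda N\le N/2$ positions of disagreement. The probability is at least $(1-\frac43J\lambda)^m\ge e^{-12Js}\ge e^{-Ks}$.
- If $\lambda=1$, then $\nu_\sigma$ is $Q$ conditioned on $g|_S$. By Lemma 4.1, outside an event of probability $2\cdot6^{-m}$ the tuple agrees at more than $\theta N$ positions. The probability is then at least $(\theta/2)^m\ge e^{-Ks}$, because $m<8Js$.

By (7), the tuple is scattered with probability at most $2\cdot6^{-m}+Je^{Ks}\beta$. Note that $6^{-m}\le e^{-2s}$. Markov's inequality over $\sigma$ and Lemma 4.3 give

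$$\mathrm P\big(d(h^*,g)>\varepsilon_5\big)\le\frac{8J}\eta\big(2e^{-s}+Je^{(K+1)s}\beta\big)+2e^{-s/J}.$$

If $d(h^*,g)\le\varepsilon_5$, the errors of $h^*$ occupy at most a fraction $\varepsilon_5N/M\le\varepsilon_6$ of $P\setminus S$. Given $(g,\sigma)$, the block $B$ is uniform in $P\setminus S$. By (3), it contains more than $\varepsilon_7m$ of these errors with probability at most $e^{-s/J}$.

On the event of Lemma 4.2, (T1) holds and $h=h^*$. Adding the exceptional probabilities proves the lemma. □

**Theorem 4.1.** For every finite $Y$ and $0<\gamma\le1$ there is a constant $C\ge1$ with the following property. Let $0<\varepsilon<1$, $0<\delta\le\frac12$ and

$$n,\ M\ge\frac{C\ln(1/\delta)}\varepsilon .$$

Then every algorithm has an evaluator of type $\big(\varepsilon,\ (3+\gamma)\varepsilon,\ \delta,\ C\ln(1/\delta)\big)$ that uses $M$ unlabeled examples and no labeled test examples.

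**Proof:**
For $\varepsilon\ge\frac13$ the evaluator may always accept. Otherwise take

$$\eta=\gamma/20,\qquad m=\lceil J\ln(3C_0/\delta)/\varepsilon\rceil .$$

Then $s$ and $q$ are $O(\ln(1/\delta))$, with constants that depend only on $\gamma$ and $|Y|$. For $C$ large enough, (4) holds and $q\le C\ln(1/\delta)$. We use the evaluator of Section 3 with the distribution from Lemma 4.4. Condition (1) follows from Theorem 3.1.

The assumption in (2) implies $\|\mathcal E(f_{\mathbf z})\|_q\le\varepsilon$. A binomial variable $\xi$ with parameters $M,p$ satisfies $\|\xi\|_q\le Mp+q$. This follows by induction from Minkowski's inequality and the identity $E\xi^q=Mp\,E(1+\xi')^{q-1}$, where $\xi'$ is binomial with parameters $M-1,p$.

Given $\mathbf z$, the variable $N\ell(g,T)$ is binomial with parameters $M,\mathcal E(f_{\mathbf z})$. Hence

$$\|\ell(g,T)\|_q\le\varepsilon+q/M\le\varepsilon_1 .$$

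Since $T$ is independent of $(F,g)$,

$$\mathrm P\big(\ell(g,T)>\varepsilon_2\big)\le E\beta(g)\le(\varepsilon_1/\varepsilon_2)^q\le e^{-\eta q/2}\le e^{-(K+2)s}.$$

By Lemma 4.4, the strategy fails with probability at most $2C_0e^{-s/J}$. If it does not fail and $\ell(g,T)\le\varepsilon_2$, then $h$ and $f_{\mathbf z}$ differ at no more than

$$(\varepsilon_2+\varepsilon_5)N\le(2+7\eta)(1+\eta/2)\varepsilon M\le(2+9\eta)\varepsilon M$$

positions of $W$, so (T3) holds as well. The evaluator therefore rejects with probability at most $3C_0e^{-s/J}\le\delta$. □

The level $\varepsilon$ need not be given in advance.

**Theorem 4.2.** For every finite $Y$ and $0<\gamma\le1$ there is a constant $C'$ with the following property. Let $n_0=\min(n,M)\ge3$, $0<\delta\le\frac12$ and $q=C'\ln(\ln(n_0)/\delta)$. For every algorithm there is a randomized function $U$ of $\mathbf z$ and $M$ unlabeled examples such that, for every $\rho$,

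$$\mathrm P\Big(\mathcal E(f_{\mathbf z})\le U\le(3+\gamma)\max\big(\|\mathcal E(f_{\mathbf z})\|_q,\ q/n_0\big)\Big)\ge1-\delta .$$

**Proof:**
Put $\gamma'=\gamma/5$, $I=\lceil\ln n_0/\ln(1+\gamma')\rceil$ and $\delta'=\delta/(I+1)$. Choose $C'$ so that $q\ge\max(1,C\ln(1/\delta'))$, where $C$ is the constant of Theorem 4.1 for $\gamma'$.

Run that evaluator with the parameters $\gamma',\delta'$ for every level $\varepsilon=(1+\gamma')^{-i}$, $1\le i\le I$, that is at least $q/n_0$. Let $U$ be the minimum of 1 and of $(3+\gamma')\varepsilon$ over the accepted levels. By (1), $\mathcal E(f_{\mathbf z})>U$ has probability at most $I\delta'$.

Let $\varepsilon^*$ be the maximum in the statement. If $\varepsilon^*\ge\frac13$, the upper bound on $U$ is trivial. Otherwise one of the levels lies in $[\varepsilon^*,(1+\gamma')\varepsilon^*]$, and it is accepted with probability at least $1-\delta'$. Finally, $(3+\gamma')(1+\gamma')\le3+\gamma$. □

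## 5. Optimality of the bounds

In both theorems of this section $Y=\{0,1\}$, and the evaluator may be tailored to the algorithm. We require (2) only for $q=\infty$, which is its weakest form.

The first theorem shows that for small $\varepsilon$ any factor below 3 brings back the labeled test set.

**Theorem 5.1.** Let $0<\varepsilon\le\frac13$ and $1\le\varepsilon n\le1/\delta$. There is an algorithm for which every evaluator of type $(\varepsilon,\ 3\varepsilon-6\varepsilon^2,\ \delta,\ \infty)$ uses

$$r\ge\frac{\ln(1/\delta)-9}{5\varepsilon}$$

labeled test examples, however many unlabeled examples it has.

**Proof:**
Let $k$ be a most likely value of the binomial distribution with parameters $n,\varepsilon$. By Chebyshev's inequality, some set of at most $5\sqrt{\varepsilon n}$ values has probability at least $\frac34$. So $k$ has probability at least $3/(20\sqrt{\varepsilon n})$. Put $p=\varepsilon^k(1-\varepsilon)^{n-k}$ and $L=\lfloor1/p\rfloor$. Then $Lp\ge\frac12$ and $(1-p)^{L-1}\ge1/e$.

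Let $x=(x^0,\dots,x^L)$ consist of independent bits, each equal to 1 with probability $\varepsilon$. If exactly one index $i\ge1$ satisfies $y=x^i$ on the whole training sample, the algorithm returns $x^i\oplus x^0$, where $\oplus$ is addition modulo 2. Otherwise it returns the constant 0.

Under $\rho_i$, $1\le i\le L$, let $y=x^i$. The error of the algorithm is then always exactly $\varepsilon$. Under $\rho_0$, let $y$ be a further independent bit with mean $\varepsilon$. Then each $x^i\oplus x^0$ has error $3\varepsilon-6\varepsilon^2+4\varepsilon^3$.

Let $\mathrm P_0$ be the law of the data under $\rho_0$, and let $\mathrm P_1$ be the average of the laws under $\rho_1,\dots,\rho_L$. Let $G$ be the event that the training labels contain $k$ ones, exactly one index $i\ge1$ fits them, and all labeled test examples have $y=x^i=0$. Then

$$\mathrm P_1(G)\ge\frac{3(1-\varepsilon)^r}{20e\sqrt{\varepsilon n}},\qquad\frac{d\mathrm P_1}{d\mathrm P_0}=\frac1{Lp(1-\varepsilon)^r}\le\frac2{(1-\varepsilon)^r}\ \text{ on }G.$$

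The unlabeled examples do not affect this ratio, since the law of $x$ is the same in all cases.

By (2), $\mathrm P_1(\text{rejection})\le\delta$. By (1), $\mathrm P_0(G\text{ and acceptance})\le\delta$. Hence $\mathrm P_1(G)\le3\delta(1-\varepsilon)^{-r}$, and so

$$(1-\varepsilon)^{2r}\le20e\,\delta\sqrt{\varepsilon n}\le55\sqrt\delta .$$

Take logarithms and use $-\ln(1-\varepsilon)\le\frac54\varepsilon$. □

The second theorem shows that the number of examples outside the training sample cannot be reduced, even for an algorithm that makes no errors.

**Theorem 5.2.** Let $0<u<1$, $t=r+M$ and $(1-\delta)(1-u)^{et}>\delta$. For every $n$ there is an algorithm that has no evaluator of type $(0,u,\delta,\infty)$ with these sample sizes.

**Proof:**
There is $j$ with $1\le j\le n+1$ and

$$\binom{n+t}j\le et\binom n{j-1}. \tag{8}$$

For $t=0$ take $j=n+1$. For $t\ge1$, select each of $n+t$ items independently with probability $1/t$. Exactly one of the last $t$ items is selected with probability at least $1/e$. The same holds conditionally on some total number $j$ of selected items, and this is (8).

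Choose $v\in(u,1)$ with $(1-\delta)(1-v)^{et}>\delta$, and define $\alpha$ by $(1-\alpha)^{\binom n{j-1}}=1-v$.

Let $L$ be large. An example consists of a name in $\{1,\dots,L\}$ and of one number in $\mathbb R/\mathbb Z$ for each $j$-set of names. Call $j$ examples *marked* if their names are distinct and their numbers indexed by this set of names have a sum in $[0,\alpha)$. All labels are 0. The algorithm predicts 1 at $x$ exactly when $x$ and some $j-1$ training examples are marked.

Under $\mathrm P_0$ the examples are uniform. If the training names are distinct, the error is at least $(1-n/L)v$, which exceeds $u$ for large $L$.

Under $\mathrm P_1$ we first draw one example for each name, uniformly subject to no $j$ of them being marked. We then let $\rho$ be uniform on these $L$ examples. The error is always 0, so the evaluator accepts with probability at least $1-\delta$.

The conditioning acts on each $j$-set of names separately, and it leaves any $j-1$ of the corresponding summands independent and uniform. Therefore, given $n+t$ distinct names, $\mathrm P_1$ is $\mathrm P_0$ conditioned on the absence of marked sets in the data. By (8), this absence has probability $(1-\alpha)^{\binom{n+t}j}\ge(1-v)^{et}$. Condition (1) now gives

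$$\delta\ge(1-v)^{et}\big(1-\delta-(n+t)^2/L\big),$$

which is false for large $L$. □

**Remark 5.1.** The order of $q$ in Theorem 4.1 is also optimal. Let $\varepsilon\le\frac15$, and let the error be $5\varepsilon$ with probability $3\delta$ and 0 otherwise. Its norm is at most $\varepsilon$ for $q\le\log_5(1/(3\delta))$. For such $q$, conditions (1) and (2) with $u\le4\varepsilon$ contradict each other.

**Remark 5.2.** The constant $C$ must depend on $|Y|$. Let $X=Y$ be a large finite field, let $x$ be uniform, and let $A$ interpolate a polynomial of degree less than $n$. On distinct training examples, the values of a random polynomial have the same law as pure noise. The error is 0 in the first case and $1-1/|Y|$ in the second.

## 6. Remarks

The closest earlier methods are those of Kääriäinen [16] and of Bax and Le [1]. They validate classifiers trained on a part of the sample and add the disagreement with $f_{\mathbf z}$, measured on unlabeled data. These bounds are always reliable. Like the cross-validation bounds of [2], however, they are small only if the algorithm still works after losing about $\ln(1/\delta)/\varepsilon$ training examples.

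That condition can fail. A parity of $d$ uniform bits is learned with $\|\mathcal E(f_{\mathbf z})\|_q\le\varepsilon$ from $d+\lceil q\log_2(1/\varepsilon)\rceil$ examples, and for small $\varepsilon$ removing a test set leaves fewer than $d$. Theorem 4.1 uses the behaviour of the algorithm only at the length $n$ itself. Other estimates from unlabeled data need calibration [15], or retraining with random labels together with a condition on how these are fitted [9].

Foong et al. [8] ask how close PAC-Bayes bounds can come to the test set bound. Gastpar et al. [10] prove that bounds computed from the training sample cannot be uniformly tight in overparameterized settings. Luo and Barber [17] prove limits on black-box tests for the expected error of an algorithm. Our result is consistent with these limits, because it uses unlabeled data and compares $U$ with a high moment of the error.

Several ingredients of the proofs are borrowed:

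- The random arrangement of a pool is the usual symmetrization argument [18].
- Running a learner on all labelings of an unlabeled sample appears in [13].
- Condition (T1) follows propose-test-release [7] and the between-thresholds test [3]. Lemma 3.1 is a counting version of the principle that privacy implies generalization [6].
- The first consistent labeling in a random order is the Gibbs algorithm [11], and $\kappa$ defines a random partition of the kind used in [4].
- Inequality (6) is akin to the bounds for nearest neighbour rules in [5].

The new step is to turn a moment bound for an arbitrary algorithm into a labeling of the pool that is both accurate and verifiably stable.

The factor 3 is the cost of certifying $f_{\mathbf z}$ itself. By Lemma 3.1, the guesses $h$ on the unlabeled sample are certified with the factor $1+\gamma/2$.

Two questions remain open. Our evaluator runs $A$ exponentially many times and solves a very large game, and we do not know for which algorithms it can be made efficient. Also, Theorem 5.1 is stated for $\varepsilon n\le1/\delta$. This suffices to show that the constant in Theorem 4.1 is optimal, but a smaller factor may be possible when $\varepsilon$ and $\delta$ are fixed and $n\to\infty$.
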